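# Generalization Without Uniform Stability: PAC-Bayes Bounds for Random-Direction Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-direction descent uses one directional derivative per iteration. It is efficient because its step size can be set by a bound $\Lambda$ on the trace of the Hessian. We show that at such step sizes the method can fail to be uniformly stable, and that it nevertheless attains the optimal excess risk $\widetilde O(1/\sqrt n)$ on smooth convex Lipschitz problems with $n$ examples. With a warm-up schedule, $\widetilde O(\Lambda\sqrt n)$ iterations suffice in every dimension. The proof identifies a hidden data-dependent hyperparameter, the clock of a Brownian motion, and approximates the method by a stable algorithm that receives a few readings of this clock. A PAC-Bayes margin bound that is quadratic in the stability parameter pays for those readings.

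## 1 Introduction

Many large models are trained by methods that evaluate a single directional derivative at each step. The direction is a random axis in randomized coordinate descent (RCD). It is a Gaussian vector in forward-gradient and zeroth-order training [3, 17, 20], which we call random-direction descent (RDD). Such a step feels only the average curvature of the objective. For $\alpha$-smooth losses on $\mathbb R^d$, RDD therefore tolerates steps of order $1/\Lambda$ in place of $1/(d\alpha)$, where $\Lambda$ bounds the trace of the Hessian [17, 29]. The ratio can be as large as $d$.

Fast optimization does not imply learning. In high dimension, empirical minimizers of smooth convex losses can overfit [9, 25], so guarantees must be specific to the algorithm. The usual tool is uniform stability [4, 12]. London [16] and Zhou, Lei and Kabán [30] combined it with PAC-Bayes analysis, which lets the seed of a stable algorithm depend on the data. The latter authors state a rate $\widetilde O(1/\sqrt n)$ for RCD at its large, coordinate-wise step size. Their argument uses a non-expansiveness property that does not hold (Section 3.1). This leaves a basic question: does a method that uses one directional derivative per step generalize at the step sizes that make it worth using?

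We answer this question positively for RDD, with no regularization, projection or averaging.

**Rates.** For fixed smoothness, the last iterate has excess risk $\widetilde O(1/\sqrt n)$. If the smoothness grows polynomially with $n$, the rate remains at worst $\widetilde O(n^{-1/3})$. The result covers full gradients, minibatches and unbiased data-dependent importance sampling.

**Technique.** Uniform stability cannot give this result: changing one example can change the expected loss at a test point by a constant. We apply PAC-Bayes analysis to a hyperparameter that is absent from the description of the algorithm. The combination proposed in [16, 30] thus reaches an algorithm that is not itself stable.

Section 2 fixes notation, Section 3 states the results, and Section 4 specializes them to three step-size schedules. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendix.

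## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$, $n\ge3$, be drawn i.i.d. from $\mathcal D$. For a loss $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$, put
$$R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\qquad R_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$
We assume that $R$ is finite and has a minimizer $w^*$ with $\|w_1-w^*\|\le D$, where $w_1$ is a fixed initial point. Norms are Euclidean, $\lesssim$ hides universal constants, and $\widetilde O$ hides logarithms.

**Definition 1 (RDD).** Fix step sizes $\eta_1,\dots,\eta_T>0$. At step $t$, given $S$ and the iterates and estimates so far, draw an estimate $g_t$ with conditional mean $\nabla R_S(w_t)$. Then draw an independent $u_t\sim N(0,I_d)$ and set
$$w_{t+1}=w_t-\eta_t\langle g_t,u_t\rangle u_t .$$
The method is *full-batch* if $g_t=\nabla R_S(w_t)$.

Only the scalar $\langle g_t,u_t\rangle$ has to be computed. Forward-mode differentiation gives it exactly, and it is the limit of the two-point zeroth-order estimate.

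### 2.1 PAC-Bayes basics

Following [16, 30], we consider deterministic algorithms $A(S;\theta)$ indexed by a hyperparameter $\theta\in\Theta$. A prior $\mathbb P$ on $\Theta$ does not depend on $S$, while a posterior $\mathbb Q$ may. We use the change of measure inequality
$$\mathbb E_{\mathbb Q}X\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^{X}.\tag{2.1}$$

### 2.2 Algorithmic stability basics

The uniform stability $\beta_\theta$ of [30] is the supremum of $|\ell(A(S;\theta);z)-\ell(A(S';\theta);z)|$ over $z$ and over datasets that differ in one example. The weaker notion of [12, 16] averages each loss over $\theta$ first. Our auxiliary algorithms will satisfy a different condition.

**Definition 2 (Deletion stability).** An algorithm is $\gamma$-deletion stable if, for all $S$, $\theta$ and $1\le k\le n/2$,
$$\mathbb E_B\exp\Big(\frac{\|A(S;\theta)-A(S\setminus B;\theta)\|^2}{\gamma^2k}\Big)\le2 .$$
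Here $B$ is a uniformly random $k$-subset of $[n]$, and $S\setminus B$ consists of the examples with indices outside $B$.

## 3 Main Results

**Assumption 1.** Each $\ell(\cdot;z)$ is convex, $L$-Lipschitz and $\alpha$-smooth. Moreover, for $u\sim N(0,I_d)$ and all $w$, $z$ and $v\ge0$,
$$\mathbb E\,\ell(w+\sqrt v\,u;z)\le\ell(w;z)+\Lambda v/2.\tag{3.1}$$

Condition (3.1) says that $\operatorname{tr}\nabla^2\ell\le\Lambda$ almost everywhere. The Hessian is positive semidefinite, so we may and do take $\alpha\le\Lambda$. Coordinate-wise smoothness with parameter $\hat\alpha$, as assumed in [30], gives (3.1) with $\Lambda=d\hat\alpha$: add the coordinates of $u$ one at a time.

Write $\tau_t=\sum_{r\le t}\eta_r$, $\tau=\tau_T$, $\nu_t=\eta_t^2\,\mathbb E\|g_t\|^2$ and $\nu=\sum_t\nu_t$. Define
$$\Gamma_0^2=D^2+\frac{L^2\tau^2}{n}+\big(4+\min\{d,\Lambda\tau\}\big)\nu,\qquad\Gamma^2=\Gamma_0^2+\Lambda\sum_{t=1}^T\tau_t\nu_t .$$
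The quantity $\Gamma$ is the initial distance, inflated by noise. All three schedules in Section 4 have $\Gamma\lesssim D$.

**Theorem 1 (Excess risk of RDD).** *Let Assumption 1 hold, and suppose that $\eta_t\le1/(4\Lambda)$ and $\mathbb E\|g_t\|^2\le L^2$ for all $t$. With $\iota=\log(n+\alpha\tau)$,*
$$\mathbb E R(w_{T+1})-R(w^*)\lesssim\iota^4\left(\frac{\Gamma^2}{\tau}+\min\Big\{\frac{\alpha L\Gamma\tau}{n},\ L\sqrt{\frac{L\Gamma\tau}{n}}\Big\}\right).$$

For $L,\alpha,\Gamma=O(1)$ and $\tau\asymp\sqrt n$, the bound is $\widetilde O(1/\sqrt n)$. No algorithm improves on $1/\sqrt n$ [19]. In the same regime, up to a logarithm in $\alpha$, uniform stability fails.

**Theorem 2 (Instability).** *Fix $n\ge3$ and $\bar\tau\ge1$. For all large $d$ there is a loss satisfying Assumption 1 with $L=3$, $\alpha\lesssim\log n$ and $\Lambda=d/4$, with the following properties. All the functions $\ell(\cdot;z)$ are at most $3$ at $w_1$ and have a common minimizer within distance $4$ of $w_1$. There are a point $z$ and datasets $S,S'$ differing in one example on which full-batch RDD, with $\eta_t=1/(4\Lambda)$ and $T=\lceil\bar\tau d\rceil$, satisfies*
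$$\big|\mathbb E\,\ell(w_{T+1};z)-\mathbb E\,\ell(w'_{T+1};z)\big|\ge1/4000 .$$

### 3.1 Comparison

**Stability of RDD.** If two runs differ by $\Delta$ and their gradients differ by $\Delta_g$, then
$$\mathbb E\|\Delta-\eta\langle\Delta_g,u\rangle u\|^2=\|\Delta\|^2-2\eta\langle\Delta,\Delta_g\rangle+\eta^2(d+2)\|\Delta_g\|^2 .$$
The standard argument therefore needs $\eta\le2/((d+2)\alpha)$, and so uses order $d\alpha\sqrt n$ iterations. Corollary 5 uses order $\Lambda\sqrt n\log n$. Theorem 2 shows that no refinement of the uniform stability analysis can cover the range of Theorem 1. Since it concerns expected losses, it applies to every coupling of the seeds and to both notions in Section 2.2.

**The RCD bound of [30].** Corollary 10 of [30] rests on the claim, taken from [27], that a coordinate step is non-expansive. This fails for every $\eta>0$. For the function $(x+y)^2/2$, a step in $x$ fixes the origin and maps $(0,1)$ to $(-\eta,1)$. Corollary 4 below obtains the intended rate and iteration count with Gaussian directions in place of axes. It also has no factor $\sup\|\nabla\ell\|_1$, which appears in [30] and can be $\sqrt d\,L$.

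### 3.2 Proof sketch and challenges

The noise of RDD is isotropic up to a rank-one correction. Its running sum can therefore be written as $W(V_t)$, where $W$ is a Brownian motion independent of $S$. The data enter this sum only through the scalar clock $V_t$. Feedback through the clock causes the instability in Theorem 2.

The first challenge is that the clock has $T$ readings, and $T$ may far exceed $n$. We show that $\widetilde O(m)$ readings, used in as many proximal steps, reproduce the output to squared distance about $\Gamma^2/m$. For fixed readings, the proximal algorithm is deletion stable with $\gamma\asymp L\tau/n$. We regard the readings as its hyperparameter.

The second challenge is their cost. The optimal rate needs $m\asymp\sqrt n$ and $\gamma\asymp1/\sqrt n$. A penalty of the form $\gamma D_{\rm KL}$, as in [30], is then vacuous. We use a margin bound with penalty $\gamma^2D_{\rm KL}$ and integrate it over all margins of the Bregman divergence of the loss.

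### 3.3 A PAC-Bayes margin bound

**Theorem 3.** *Let $A$ be $\gamma$-deletion stable, let each $f(\cdot;z)$ be $1$-Lipschitz, and fix a prior $\mathbb P$. There is a random variable $Z=Z(S)\ge e$ with $\mathbb EZ\le2n^2$ such that, for all $\mathbb Q$ and all $s>0$,*
$$\mathbb E_{\mathbb Q}\Pr_z\big[f(A(S;\theta);z)>3s\big]\le\frac2n\sum_{i=1}^n\mathbb Q\big[f(A(S;\theta);z_i)>s\big]+12K\Big(\frac1n+\frac{\gamma^2\log n}{s^2}\Big),$$
*where $K=D_{\rm KL}(\mathbb Q\|\mathbb P)+\log Z$.*

By Markov's inequality, $\log Z\le\log(2n^2/\delta)$ with probability at least $1-\delta$.

## 4 Applications

Let Assumption 1 hold with $\Lambda\ge L/D$, which can be arranged by increasing $\Lambda$. Put
$$\kappa=\max\Big\{1,\frac{\alpha D}{L}\Big\},\qquad\varepsilon_n=\min\Big\{\sqrt{\frac\kappa n},\ n^{-1/3}\Big\},\qquad\tau_*=\frac{D}{L\varepsilon_n}.$$
We stop at the first $T$ with $\tau_T\ge\tau_*$. In each case below the guarantee is
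$$\mathbb ER(w_{T+1})-R(w^*)\lesssim LD\,\varepsilon_n\log^4(\kappa n).\tag{4.1}$$

### 4.1 Applications to full-batch descent

**Corollary 4 (Constant step size).** *Write $\Lambda=d\hat\alpha$, and take $D$ large enough that $R(w_1)\le\hat\alpha D^2$. Full-batch RDD with $\eta_t=1/(4d\hat\alpha)$ satisfies (4.1) after $T\asymp d\hat\alpha\tau_*$ iterations.*

Noise injected early into nearly flat directions decays slowly. Starting with smaller steps limits this noise and removes every reference to $d$.

**Corollary 5 (Warm-up).** *Let $\tau_0=0$. Full-batch RDD with $\eta_t=(\tau_{t-1}+D/L)/(300\Lambda\tau_*)$ satisfies (4.1) after $T\lesssim\Lambda\tau_*\log n$ iterations.*

### 4.2 Applications to stochastic descent

**Corollary 6 (General sampling).** *For any estimates in Definition 1 with $\mathbb E\|g_t\|^2\le L^2$, RDD with $\eta_t=\varepsilon_n^2/(4\Lambda)$ satisfies (4.1) after $T\asymp\Lambda D/(L\varepsilon_n^3)$ iterations.*

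This includes multi-pass training with one example per step. After enlarging $L$, it also includes adaptive importance sampling with bounded unbiased weights, whatever the divergence of the sampler from uniform.

## 5 Related Work

**Random directions.** Optimization guarantees for RDD appear in [20, 28], and guarantees governed by the trace in [17, 29]. The closest generalization results are those of Nikolakakis et al. [22] and Liu et al. [15], which work under conditions that make zeroth-order methods stable. We know of no earlier optimal population bound for multi-pass RDD at the step sizes considered here. Exponential instability on smooth convex functions was shown for accelerated gradient descent in [2], by a different mechanism.

**Stability and PAC-Bayes.** High-probability bounds for uniformly stable algorithms were developed in [5, 10], and their remaining logarithm was removed in [21]. The linear dependence on stability times confidence is necessary for that class [7]. Placing the prior on a hyperparameter of a stable algorithm comes from [16, 30].

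**Borrowed tools.** Holding out part of the sample is familiar from data-dependent priors [1, 18], and blocks of many sizes appear in [5, 10]. Carmon, Livni and Yehudayoff [6] used the nonnegativity of Bregman divergences to analyze empirical minimizers. The self-bounding property of smooth losses is used as in [26]. Our clock is a discrete Dambis–Dubins–Schwarz time change [8]. Lemma A.4 adapts classical error estimates for implicit discretizations of gradient flows [23], and Theorem 2 uses a fluid limit in the style of [14].

## 6 Conclusions

Random-direction descent learns smooth convex problems at the optimal rate, up to logarithms, at step sizes where it need not be uniformly stable. Its instability passes through a scalar clock, whose cost a PAC-Bayes bound can absorb.

**Limitations.** Theorem 1 holds in expectation and assumes exact directional derivatives. We do not know whether the dependence on $\kappa$, or the exponent $1/3$ for large $\kappa$, is necessary. The argument needs isotropic noise and gives no bound for RCD itself.

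# Appendix

## A Proofs of the Main Results

### A.1 Proof of Theorem 3

Fix $\theta$ and a set $B$ of size $k\le n/2$, and let $w_B=A(S\setminus B;\theta)$. Define
$$p_B(s)=\Pr_z[f(w_B;z)>s],\qquad n_B(s)=\#\{i\in B:f(w_B;z_i)>s\},$$
and put $X=\sup_s\,(kp_B(s)/2-n_B(s))$.

Condition on $S\setminus B$. For $j=0,\dots,k$, let $U_j$ be the intersection of all sets $\{z:f(w_B;z)>s\}$ that have probability at least $j/k$. These sets are nested, so $\mathcal D(U_j)\ge j/k$. The count $c_j=\#\{i\in B:z_i\in U_j\}$ is binomial, and hence $\mathbb Ee^{-c_j}\le e^{-(1-1/e)j}\le e^{-j/2}$. Taking $j=\lfloor kp_B(s)\rfloor$ shows that $X\le\max_j((j+1)/2-c_j)$. Thus $\mathbb E_Se^X\le\sqrt e\,(k+1)$.

Set
$$Z=e+\sum_{1\le k\le n/2}\mathbb E_{\theta\sim\mathbb P}\,\mathbb E_{|B|=k}\,e^X .$$
Then $\mathbb EZ\le2n^2$. By (2.1) and Jensen's inequality, $\mathbb E_{\mathbb Q}\mathbb E_{|B|=k}X\le K$ for every $k$ and $\mathbb Q$.

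Given $s$, choose $k=\min\{\lfloor n/2\rfloor,\lfloor s^2/(\gamma^2\log n)\rfloor\}$. If $k=0$, the claimed bound exceeds one. Otherwise let $w=A(S;\theta)$ and $E=\{\|w-w_B\|>s\}$. Deletion stability gives $\Pr_B(E)\le2/n$. Using the Lipschitz property twice,
$$\Pr_z[f(w;z)>3s]\le p_B(2s)+\mathbb I_E\le\frac2k\#\{i\in B:f(w;z_i)>s\}+\frac{2X}k+3\,\mathbb I_E .$$
Average over $B$ and $\mathbb Q$, and use $K\ge1$ and $1/k\le3/n+2\gamma^2\log n/s^2$. ∎

### A.2 Lemmas

Define
$$h(w;z)=\ell(w;z)-\ell(w^*;z)-\langle\nabla\ell(w^*;z),w-w^*\rangle\ge0,\qquad H_S(w)=\frac1n\sum_ih(w;z_i).$$
Since $\nabla R(w^*)=0$, we have $\mathbb E_zh(w;z)=R(w)-R(w^*)$.

Let $\omega$ be the Huber function on $[0,\infty)$, with $\omega(0)=0$ and $\omega'(s)=\min\{\alpha s,2L\}$. Then $\omega(s)\le\min\{\alpha s^2/2,2Ls\}$, and $v\mapsto\omega(\sqrt v)$ is concave. Consequently, for $c\ge1$,
$$\omega(cs)\le c^2\omega(s),\qquad\omega(s+s')\le4\omega(s)+4\omega(s'),\qquad\mathbb E\,\omega(X)\le\omega\big(\sqrt{\mathbb EX^2}\big).\tag{A.1}$$

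Put $f=\omega^{-1}\circ h$. The function $h$ is nonnegative, $\alpha$-smooth and $2L$-Lipschitz, so $\|\nabla h\|\le\min\{\sqrt{2\alpha h},2L\}=\omega'(f)$. Thus $\|\nabla f\|\le1$ wherever $f>0$. As $f$ is continuous, each $f(\cdot;z)$ is $1$-Lipschitz.

**Lemma A.1.** *Apply Theorem 3 to this $f$ and a countable $\Theta$. For all $\theta$ and $r\ge0$, with $w=A(S;\theta)$ and $K=\log(Z/\mathbb P(\theta))$,*
$$\mathbb E_z\,\omega\big(\min\{f(w;z),r\}\big)\lesssim H_S(w)+\omega\big(\gamma\sqrt{K\log n}\big)\log n+\frac{KLr}{n}.$$

*Proof.* By (A.1), the left side is at most $9\int_0^r\omega'(s)\Pr_z[f(w;z)>3s]\,ds$. Use Theorem 3 with a point mass, and put $\sigma^2=12K\gamma^2\log n$. The integral is at most
$$2H_S(w)+\frac{12K\omega(r)}n+\int_0^r\omega'(s)\min\{1,\sigma^2/s^2\}\,ds .$$
In the last integral, the range $s\le\sigma$ contributes at most $\omega(\sigma)$, and the range $s\ge\sigma\sqrt n$ at most $\omega(r)/n$. In between, $\omega'(s)/s\le\omega'(\sigma)/\sigma\le2\omega(\sigma)/\sigma^2$, so that range contributes at most $\omega(\sigma)\log n$. Finally, $\omega(r)\le2Lr$. ∎

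**The clock.** Take a standard Brownian motion $W$ in $\mathbb R^d$ and standard normal scalars $\xi_t$. Let them be independent of each other, of $S$, and of the auxiliary randomness used to draw the $g_t$. Let $\Pi_t$ be the projection onto the span of $g_t$. Starting from $V_1=0$, define
$$\begin{aligned}V_{t+1}&=V_t+\eta_t^2\xi_t^2\|g_t\|^2,\qquad N_t=W(V_t),\\ w_{t+1}&=w_t-\eta_t\xi_t^2g_t+(I-\Pi_t)(N_{t+1}-N_t).\end{aligned}\tag{A.2}$$
Let $\mathcal F_t$ be generated by $S$, the variables $(g_r,\xi_r)_{r<t}$, and $W$ up to time $V_t$. Given $S$, the $\xi$'s and the auxiliary randomness, each $V_t$ is a stopping time for $W$. By the strong Markov property, $W(V_t+\cdot)-N_t$ is a Brownian motion independent of $(\mathcal F_t,g_t,\xi_t)$.

Splitting a standard Gaussian $u$ along $g$ gives
$$\langle g,u\rangle u=\xi^2g+\xi\|g\|(I-\Pi)u,$$
where $\xi$ is standard normal and independent of $(I-\Pi)u$. Hence (A.2) has the same joint law with $S$ as RDD. We use this realization from now on and put $x_t=w_t-N_t$.

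**Lemma A.2.**

*(i) Let $s\le t$, let $y$ be integrable and $\mathcal F_s$-measurable, and let $\varphi\in\{R_S,R\}$. Then $\mathbb E\varphi(y+N_t-N_s)\le\mathbb E\varphi(y)+\frac\Lambda2\sum_{s\le r<t}\nu_r$.*

*(ii) Given $\mathcal F_t$, both $x_{t+1}-x_t$ and $w_{t+1}-w_t$ have mean $-\eta_t\nabla R_S(w_t)$. Their expected squared norms are $4\nu_t$ and $(d+2)\nu_t$, respectively.*

*(iii) $\mathbb ER_S(w_{t+1})\le\mathbb ER_S(w_t)-\eta_t\mathbb E\|\nabla R_S(w_t)\|^2+2\Lambda\nu_t$.*

*Proof.* For (i), apply (3.1) conditionally to each increment of $N$.

For (ii), note that $x_{t+1}-x_t=-\eta_t\xi_t^2g_t-\Pi_t(N_{t+1}-N_t)$. In both increments the drift term contributes $3\nu_t$ to the second moment. The noise contributes $\nu_t$ for $x$ and $(d-1)\nu_t$ for $w$.

For (iii), condition on $(\mathcal F_t,g_t,\xi_t)$ and put $y=w_t-\eta_t\xi_t^2g_t$. Adding the independent centered vector $\Pi_t(N_{t+1}-N_t)$ to $w_{t+1}$ can only increase the expectation of $R_S$. By (3.1), the conditional expectation of $R_S(w_{t+1})$ is therefore at most $R_S(y)+\Lambda\eta_t^2\xi_t^2\|g_t\|^2/2$. Smoothness gives
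$$\mathbb ER_S(y)\le\mathbb ER_S(w_t)-\eta_t\mathbb E\|\nabla R_S(w_t)\|^2+3\alpha\nu_t/2,$$
and $\alpha\le\Lambda$. ∎

Let $\lambda=1$ if $\Lambda\tau<d$, and $\lambda=0$ otherwise. For $t\le T+1$ put
$$e_t=w_t-w^*-\lambda N_t,\qquad\rho^2=\max_t\mathbb E\|e_t\|^2,$$
$$a_t=\mathbb E[R_S(w_t)-R_S(w^*)]+\frac{L\rho}{\sqrt n},\qquad b_t=a_t+2\Lambda\sum_{r=t}^T\nu_r .$$

**Lemma A.3.** *We have $a_t\ge\mathbb EH_S(w_t)\ge0$, and*
$$\rho\le3\Gamma_0,\qquad a_1\le4L\Gamma_0,\qquad\sum_{t\le T}\eta_ta_t\le3\Gamma_0^2 .$$
*The sequence $b_t$ is nonincreasing, and*
$$\sum_{t\le T}\eta_tb_t\le3\Gamma^2,\qquad b_1\le\frac{5n\Gamma^2}\tau,\qquad\mathbb EH_S(w_{T+1})\le\frac{3\Gamma^2}\tau .$$

*Proof.* We have $\mathbb E[N_t\mid S]=0$ and $\mathbb E\|\nabla R_S(w^*)\|^2\le L^2/n$. Thus
$$\mathbb E\langle\nabla R_S(w^*),w_t-w^*\rangle=\mathbb E\langle\nabla R_S(w^*),e_t\rangle\ge-L\rho/\sqrt n,$$
which gives $a_t\ge\mathbb EH_S(w_t)$.

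By convexity, $\langle\nabla R_S(w_r),e_r\rangle\ge R_S(w_r)-R_S(w^*+\lambda N_r)$. Expand $\mathbb E\|e_{r+1}\|^2$, apply Lemma A.2(i) and (ii), and sum over $r<t$:
$$\mathbb E\|e_t\|^2+2\sum_{r<t}\eta_ra_r\le D^2+(4+\min\{d,\Lambda\tau\})\nu+\frac{2\tau L\rho}{\sqrt n}\le\Gamma_0^2+2\Gamma_0\rho .$$
It follows that $\rho\le(1+\sqrt2)\Gamma_0$ and $\sum_t\eta_ta_t\le3\Gamma_0^2$. Also $a_1\le LD+L\rho\le4L\Gamma_0$.

Lemma A.2(iii) shows that $b_t$ is nonincreasing. Next,
$$\sum_t\eta_tb_t=\sum_t\eta_ta_t+2\Lambda\sum_t\tau_t\nu_t\le3\Gamma^2,$$
so $a_{T+1}=b_{T+1}\le3\Gamma^2/\tau$. Finally, $\Lambda\nu\le L^2\tau/4$ and $L\tau\le\Gamma\sqrt n$ give $\tau b_1\le4\Gamma^2\sqrt n+n\Gamma^2/2\le5n\Gamma^2$. ∎

**Lemma A.4 (Few proximal steps suffice).** *For each integer $1\le m\le n$ there are deterministic times $1=t_1<\dots<t_{J+1}=T+1$, with $J\lesssim m\log n$, such that the following holds. Put $\delta_j=\sum_{t_j\le r<t_{j+1}}\eta_r$, $q_1=w_1$ and*
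$$q_{j+1}=\arg\min_q\Big\{\delta_jR_S(q+N_{t_j})+\tfrac12\|q-q_j\|^2\Big\}.\tag{A.3}$$
*Then $\mathbb E\|x_{T+1}-q_{J+1}\|^2\le8\Gamma^2/m+4\nu$.*

*Proof.* Group the indices $t\le T$ with $b_t>\Gamma^2/(m\tau)$ by the value of $\lfloor\log_{1+1/m}b_t\rfloor$. Put any remaining indices in one last group. By Lemma A.3 the groups are intervals, and there are $O(m\log n)$ of them. They are deterministic because the $b_t$ are expectations. Within group $j$,
$$b_{t_j}-b_r\le\frac{b_r}m+\frac{\Gamma^2}{m\tau}.\tag{A.4}$$

The point $p_j=q_{j+1}+N_{t_j}$ is $\mathcal F_{t_j}$-measurable. Strong convexity of the objective in (A.3), tested at $x_{t_j}$, gives
$$\|x_{t_j}-q_{j+1}\|^2\le\|x_{t_j}-q_j\|^2+2\delta_j\big(R_S(w_{t_j})-R_S(p_j)\big).$$
For $r$ in group $j$, convexity gives
$$\langle\nabla R_S(w_r),x_r-q_{j+1}\rangle\ge R_S(w_r)-R_S(p_j+N_r-N_{t_j}).$$
By Lemma A.2(i) and (ii),
$$\mathbb E\|x_{r+1}-q_{j+1}\|^2\le\mathbb E\|x_r-q_{j+1}\|^2+2\eta_r\mathbb E[R_S(p_j)-R_S(w_r)]+\eta_r\Lambda\sum_{t_j\le i<r}\nu_i+4\nu_r .$$
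Sum over the group and add the proximal inequality. The terms $R_S(p_j)$ cancel. Since $2(a_{t_j}-a_r)+\Lambda\sum_{t_j\le i<r}\nu_i\le2(b_{t_j}-b_r)$, we obtain
$$\mathbb E\|x_{t_{j+1}}-q_{j+1}\|^2\le\mathbb E\|x_{t_j}-q_j\|^2+\sum_{t_j\le r<t_{j+1}}\big(2\eta_r(b_{t_j}-b_r)+4\nu_r\big).$$
Now sum over $j$, and use (A.4) and $\sum_r\eta_rb_r\le3\Gamma^2$. ∎

For $\theta=(k_1,\dots,k_{J+1})\in\mathbb N_0^{J+1}$, define $A(S;\theta)$ as follows. Run (A.3) with $W(v_0k_j)$ in place of $N_{t_j}$, and add $W(v_0k_{J+1})$ to the result. Here
$$v_0=\frac{\Gamma^2}{n\Lambda\tau(1+\alpha\tau)}.$$
On a subsample, $A$ uses the average loss of that subsample and the same $W$, $v_0$ and $\delta_j$.

We will twice compare proximal chains $q,q'$ that have the same start and step lengths but use different convex differentiable functions $\varphi_j,\varphi'_j$. The optimality condition shows that $q_{j+1}$ is the proximal point of $\delta_j\varphi'_j$ at $q_j+\delta_j(\nabla\varphi'_j-\nabla\varphi_j)(q_{j+1})$. Proximal maps are non-expansive, so
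$$\|q_{J+1}-q'_{J+1}\|\le\sum_j\delta_j\|\nabla\varphi_j(q_{j+1})-\nabla\varphi'_j(q_{j+1})\|.\tag{A.5}$$

**Lemma A.5.** *For every path of $W$, the algorithm $A$ is deletion stable with $\gamma=10L\tau/n$.*

*Proof.* Fix $S$ and $\theta$. At any point,
$$\nabla R_S-\nabla R_{S\setminus B}=\frac1{n-k}\sum_{i\in B}\big(\nabla\ell(\cdot;z_i)-\nabla R_S\big).$$
Apply (A.5), evaluating gradients along the chain for $S$, which does not depend on $B$. The distance between the outputs is at most $\frac2n\sum_j\delta_j\|Y_j\|$. Each $Y_j$ is a sum of $k$ draws without replacement from a fixed centered family of vectors of norm at most $2L$.

For draws with replacement, Pinelis' inequality [24, Theorem 3.5] gives $\Pr[\|Y_j\|\ge s]\le2e^{-s^2/(8L^2k)}$. Integrating gives $\mathbb E\exp(\|Y_j\|^2/(24L^2k))\le2$. Sampling without replacement does not increase the expectation of a convex function of the sum ([13, Theorem 4]; see [11] for the vector-valued form). Jensen's inequality with weights $\delta_j/\tau$ now proves the claim with $\gamma^2=96L^2\tau^2/n^2$. ∎

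**Lemma A.6 (A short hyperparameter).** *Suppose $\Gamma\le L\tau$. Put $m=\lceil\Gamma n/(L\tau)\rceil\le n$ and $r_*^2=L\Gamma\tau/n$. There is a countable family of $(10L\tau/n)$-deletion stable algorithms $A(\cdot;\theta)$, possibly depending on $W$, together with a fixed prior $\mathbb P$, a random $\hat\theta$ and a random vector $\chi$, such that:*

*(a) given $\mathcal F_{T+1}$, the vector $\chi$ has law $N(0,vI)$ for some $0\le v\le\Gamma^2/(\Lambda\tau)$;*

*(b) $\mathbb E\log^2(1/\mathbb P(\hat\theta))\lesssim m^2\iota^4$;*

*(c) $\mathbb E\,\omega(\|w_{T+1}+\chi-A(S;\hat\theta)\|)\lesssim\omega(r_*)+\Gamma^2/\tau$.*

*Proof.* Note that $\Gamma^2/n\le\Gamma^2/m\le r_*^2$.

*Case 1: $\lambda=1$ or $d\ge m$.* Use the algorithm of Lemma A.5, with
$$\mathbb P(\theta)=\prod_j\frac1{(k_j+1)(k_j+2)},\qquad\hat k_j=\lceil V_{t_j}/v_0\rceil .$$
Put $\chi_j=W(v_0\hat k_j)-N_{t_j}$ and $\chi=\chi_{J+1}$. Given $\mathcal F_{t_j}$, the vector $\chi_j$ is centered isotropic Gaussian with variance at most $v_0$ per coordinate. This proves (a).

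Next, $\log(1/\mathbb P(\hat\theta))\le2(J+1)\log(3+V_{T+1}/v_0)$. Also $\mathbb EV_{T+1}/v_0=\nu/v_0\le n^2(1+\alpha\tau)$, because $\Lambda\nu\tau\le L^2\tau^2\le n\Gamma^2$. Concavity of $\log^2$ on $[e,\infty)$ gives (b).

For (c), convexity and smoothness give
$$\|\nabla R_S(p_j+\chi_j)-\nabla R_S(p_j)\|^2\le2\alpha\big(R_S(p_j+\chi_j)-R_S(p_j)-\langle\nabla R_S(p_j),\chi_j\rangle\big).$$
Since $p_j$ is $\mathcal F_{t_j}$-measurable, (3.1) bounds the expectation by $\alpha\Lambda v_0$. By (A.5) and Minkowski's inequality, rounding the clock moves $q_{J+1}$ by at most $\tau\sqrt{\alpha\Lambda v_0}\le\Gamma/\sqrt n$ in $L^2$. As $w_{T+1}+\chi=x_{T+1}+W(v_0\hat k_{J+1})$, Lemma A.4 yields
$$\mathbb E\|w_{T+1}+\chi-A(S;\hat\theta)\|^2\lesssim r_*^2+\nu .$$
If $\lambda=1$, then $\omega(\sqrt\nu)\le\alpha\nu\le\Lambda\nu\le\Gamma^2/\tau$. If $\lambda=0$ and $d\ge m$, then $\nu\le\Gamma^2/d\le r_*^2$. In both cases (A.1) gives (c).

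*Case 2: $\lambda=0$ and $d<m$.* Here we describe the output directly. For $\theta\in\mathbb Z^d$ let $A(S;\theta)=w^*+\Gamma\theta/\sqrt{nd}$, which ignores $S$. Take $\mathbb P(\theta)\propto\prod_j(1+|\theta_j|)^{-2}$ and $\chi=0$, and let $\hat\theta$ index the grid point nearest to $w_{T+1}$. Its distance from $w_{T+1}$ is at most $\Gamma/\sqrt n$, which gives (c). Finally,
$$\log(1/\mathbb P(\hat\theta))\lesssim d\log\big(3+n\|e_{T+1}\|/\Gamma\big).$$
Since $\mathbb E\|e_{T+1}\|\le3\Gamma$, concavity again gives (b). ∎

### A.3 Proof of Theorem 1

If $\Gamma>L\tau$, Lemmas A.2(i) and A.3 give
$$\mathbb ER(w_{T+1})-R(w^*)\le L\,\mathbb E\|e_{T+1}\|+\lambda\Lambda\nu/2\le4\Gamma^2/\tau .$$
We may therefore assume $\Gamma\le L\tau$ and apply Lemma A.6. Put
$$\hat w=A(S;\hat\theta),\quad\tilde w=w_{T+1}+\chi,\quad w^\circ=w^*+\lambda N_{T+1}+\chi,\quad r=\|\tilde w-w^\circ\|=\|e_{T+1}\| .$$
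By Jensen's inequality, (3.1) and Lemmas A.2 and A.3,
$$\mathbb ER(w_{T+1})\le\mathbb ER(\tilde w),\qquad\mathbb EH_S(\tilde w)\le\frac{4\Gamma^2}\tau,\qquad\mathbb ER(w^\circ)-R(w^*)\le\frac{\Gamma^2}\tau.\tag{A.6}$$

Since $f$ is nonnegative and $1$-Lipschitz,
$$f(\tilde w;z)\le\min\{f(\hat w;z),r\}+\|\tilde w-\hat w\|+f(w^\circ;z).\tag{A.7}$$
The Lipschitz property and (A.1) also give $H_S(\hat w)\lesssim H_S(\tilde w)+\omega(\|\tilde w-\hat w\|)$.

The path $W$ is independent of $S$, so Lemma A.1 applies conditionally on $W$. It holds for all $\theta$ and $r$ at once, so we may insert the random values $\hat\theta$ and $r$. Let $K=\log(Z/\mathbb P(\hat\theta))$. Apply $\omega$ to (A.7), take expectations, and use Lemma A.1, Lemma A.6(c) and (A.6):
$$\mathbb ER(w_{T+1})-R(w^*)\lesssim\frac{\Gamma^2}\tau+\omega(r_*)+\mathbb E\,\omega\big(\gamma\sqrt{K\log n}\big)\log n+\frac{L\,\mathbb E[Kr]}n ,$$
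where $\gamma=10L\tau/n$.

Lemma A.6(b), together with $Z\ge e$ and $\mathbb EZ\le2n^2$, gives $(\mathbb EK^2)^{1/2}\lesssim m\iota^2$. Also $m\le2\Gamma n/(L\tau)$, because $\Gamma n/(L\tau)\ge\sqrt n$. Hence $\gamma^2m\lesssim r_*^2$, and (A.1) bounds the third term by $O(\iota^4\omega(r_*))$. By Cauchy–Schwarz, the last term is $O(Lm\iota^2\Gamma/n)=O(\iota^2\Gamma^2/\tau)$. The inequality $\omega(r_*)\le\min\{\alpha r_*^2,2Lr_*\}$ completes the proof. ∎

### A.4 Proof of Theorem 2

Notation in this subsection is local.

**Construction.** Write $w=(x,b,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and start at $0$. Let $K=200\log n$, and define $\phi$ and $\psi$ by
$$\phi(2)=0,\quad\phi'(x)=-\min\{1,(2-x)_+\},\qquad\psi(0)=0,\quad\psi'(s)=\min\{Ks_+,1/10\}.$$
Let $Q(y)=\|y\|^2$ for $\|y\|\le1$, and $Q(y)=2\|y\|-1$ otherwise. With $s=Q(y)-x-b/2$, put
$$\ell(w;1)=\phi(x)+\psi(s),\qquad\ell(w;2)=2\phi(x)+\psi(s),\qquad\ell(w;3)=\phi(1-b).$$
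These losses are nonnegative, convex and $3$-Lipschitz. They are at most $3$ at the origin and vanish at $(2,-1,0)$. Since $\|\nabla s\|^2\le6$ and $\nabla^2Q\preceq2I$, they are $(6K+3)$-smooth. Their Hessians have trace at most $d/5+6K+2$, which is at most $d/4$ for large $d$.

Let $S=(1,\dots,1)$ and $S'=(2,1,\dots,1)$. The empirical risks are $c\,\phi(x)+\psi(s)$, with $c=1$ and $c=1+1/n$ respectively. The step size is $1/d$.

**The limit $d\to\infty$.** Put $q=\|y\|^2$ and $p=\psi'(s)$. The squared norm of the gradient $g$ is
$$G=(p-c\phi'(x))^2+p^2/4+4p^2\min\{q,1\}.$$
We have $\langle y,g_y\rangle=2p\min\{q,\sqrt q\}$ and $\mathbb E[\langle g,u\rangle^2\|u_y\|^2]=(d-2)G+2\|g_y\|^2$. Thus the conditional mean of one increment of $(x,b,q)$ is, up to $O(d^{-2})$, equal to $d^{-1}$ times the vector field
$$\dot x=p-c\phi'(x),\qquad\dot b=p/2,\qquad\dot q=G-4p\min\{q,\sqrt q\}.\tag{A.8}$$
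The conditional second moment of the increment is $O((1+q)d^{-2})$.

The field is locally Lipschitz on $q\ge0$ and does not depend on $d$. Its solution from the origin exists for all times, since $\dot x$, $\dot b$ and $G$ are bounded and $q$ stays nonnegative. Stop the iterates when they leave the unit neighborhood of this solution. Over $O(d)$ steps, the maximum of the martingale part has second moment $O(1/d)$, by Doob's inequality. Gronwall's inequality then shows that $(x,b,q)$ at step $T+1$ converges in probability to the solution at time $\bar\tau$. The second moment of $b$ is bounded uniformly in $d$, so $\mathbb E\,\ell(w_{T+1};3)\to\phi(1-b(\bar\tau))$.

**The two solutions.** For $c=1$, consider the curve with $b=0$, $\dot x=|\phi'(x)|$ and $\dot q=\phi'(x)^2\le\dot x$. It has $s\le q-x\le0$, so $p=0$ along it and it solves (A.8). By uniqueness, $b(\bar\tau)=0$.

For $c=1+1/n$ we have $\dot x\le1.6$ and $\dot q\le2.7$. On $[0,1/50]$ it follows that $x\le1$ and $q\le1/16$. Hence
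$$\dot s\ge(c+p)^2-\frac p4-(c+p)-\frac p4\ge\frac1n+\frac p2 .$$
As long as $Ks<1/10$, this gives $Ks(t)\ge\frac2n(e^{Kt/2}-1)$. The right side is at least $1$ at $t=1/100$. Since $s$ is increasing, $p=1/10$ throughout $[1/100,1/50]$. The coordinate $b$ never decreases, so $b(\bar\tau)\ge1/2000$.

Finally, $\phi(1-b)=1/2+b$ for $b\ge0$. The theorem follows with $z=3$. ∎

## B Proofs on Applications

In all three corollaries $\eta_t\le1/(4\Lambda)\le\tau_*$. Thus $\tau_*\le\tau\le2\tau_*$, $\Lambda\tau\ge1$ and $L^2\tau^2/n\le4D^2$.

It suffices to prove $\Gamma\lesssim D$. In that case $\Gamma^2/\tau\lesssim LD\varepsilon_n$, and the minimum in Theorem 1 is at most a constant times
$$LD\min\Big\{\frac{\kappa}{n\varepsilon_n},\frac1{\sqrt{n\varepsilon_n}}\Big\}\le LD\varepsilon_n .$$
Also $\alpha\tau\le2\kappa\sqrt n$, so $\iota\lesssim\log(\kappa n)$.

For full-batch RDD, Lemma A.2(iii) gives the first inequality below. Summation by parts and Lemma A.3 give the second:
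$$\nu_t\le2\eta_t(a_t-a_{t+1}),\qquad\sum_t\tau_t(a_t-a_{t+1})\le\sum_t\eta_ta_t\le3\Gamma_0^2.\tag{B.1}$$
Hence $\Lambda\sum_t\tau_t\nu_t\le\frac32\Gamma_0^2$, and it is enough to bound $\Gamma_0$.

*Proof of Corollary 4.* The losses are nonnegative, so $a_1-a_{T+1}\le R(w_1)$. By (B.1), $(4+d)\nu\le5R(w_1)/(2\hat\alpha)\le5D^2/2$. Thus $\Gamma_0\lesssim D$. ∎

*Proof of Corollary 5.* By (B.1) and $a_1\le4L\Gamma_0$,
$$\Lambda\tau\nu\le\frac4{300}\sum_t\Big(\tau_{t-1}+\frac DL\Big)(a_t-a_{t+1})\le\frac4{300}\big(3\Gamma_0^2+4D\Gamma_0\big)\le\frac{\Gamma_0^2}{10}.$$
Therefore $\Gamma_0^2\le5D^2+5\Lambda\tau\nu\le5D^2+\Gamma_0^2/2$, which gives $\Gamma_0^2\le10D^2$. The quantity $\tau_t+D/L$ grows by the factor $1+1/(300\Lambda\tau_*)$ at each step, so $T\lesssim\Lambda\tau_*\log n$. ∎

*Proof of Corollary 6.* Here $\nu\le\eta_1L^2\tau$, so $\Lambda\tau\nu\le\varepsilon_n^2L^2\tau^2/4\le D^2$. Hence $\Gamma^2\le5D^2+6\Lambda\tau\nu\le11D^2$. ∎
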